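\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newproof{pf}{Proof}
\journal{}

\begin{document}

\begin{frontmatter}

\title{\bf Covering congruences and the critical size of the cardiac pacemaker model with delayed pulse-coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many oscillators Akhmet's delayed integrate-and-fire pacemaker can contain when their pulses are unequal. Under his bound on the delay, the ensemble can fire once per delay for ever, and so never synchronize, exactly when the periods of certain oscillators are the moduli of a covering of the integers. Let the pulses be independent and uniform within a fixed relative distance of a small $\epsilon$, let the drift during one delay be $O(\epsilon)$, and put $L=\exp\sqrt{\ln(1/\epsilon)\ln\ln(1/\epsilon)}$. Such motions appear at $\epsilon^{-1}L^{1+o(1)}$ oscillators. For uniformly random values at a firing moment they become typical at $\epsilon^{-1}L^{\sqrt2+o(1)}$ oscillators. If the oscillators are slowly driven, these two sizes are also the thresholds for synchronization of almost every state and of the random state, respectively.
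\end{abstract}

\end{frontmatter}

\section{Introduction}

Peskin \cite{p} described the cardiac pacemaker as a population of leaky integrate-and-fire oscillators which excite each other by pulses. He conjectured that it synchronizes, even if the oscillators are not quite identical. Mirollo and Strogatz \cite{ms} proved this for identical oscillators and almost all initial states. Non-identical oscillators were treated in \cite{bot,su,akhmet1}.

A delay usually prevents excitatory oscillators from firing in unison \cite{epg,wc}. Akhmet \cite{akhmet} proposed a model which avoids this. Oscillators within $\epsilon$ of the threshold answer a firing at once. The others receive a pulse of size close to $\epsilon$ after a delay $\tau$, and simultaneous pulses do not add up. His theorem gives synchronization for a given ensemble and initial state when the parameters are small enough. He remarks that a larger ensemble needs no more time, only smaller parameters \cite[Remark 3.2]{akhmet}.

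We turn this remark around and ask how many oscillators the pacemaker can contain for a given coupling. The obstacle is a \emph{volley}, a run of firings each caused by the pulse of the one before. During a volley every oscillator is reset along an arithmetic progression of firings, and unequal pulses give different progressions. We show that a volley can last for ever exactly when certain of these progressions can cover the integers (Theorem \ref{t1}). For slowly driven oscillators with generic pulses this is, up to a null set of states, the only obstacle to synchronization (Theorem \ref{t2}).

The main result is Theorem \ref{main}. The $n$ pulses are drawn independently and uniformly from $[(1-\eta)\epsilon,(1+\eta)\epsilon]$, where $\eta>0$ is fixed but may be arbitrarily small. The delay satisfies the bound of \cite{akhmet}, and the drift during one delay is $O(\epsilon)$. Put $L=\exp\sqrt{\ln(1/\epsilon)\ln\ln(1/\epsilon)}$. For $n=\epsilon^{-1}L^{c}$ with fixed $c$ and $\epsilon\to0$, there are three regimes, each with probability tending to one.
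\begin{itemize}
\item If $c<1$, no state has an endless volley.
\item If $1<c<\sqrt2$, an open set of states has one, but the volley from uniformly random values at a firing moment stops after $\exp(\Theta(n\epsilon))$ firings.
\item If $c>\sqrt2$, that volley never stops.
\end{itemize}
If the equilibrium of a free oscillator exceeds the threshold by at most $\epsilon^7$, then almost every state synchronizes in the first regime, and the random state synchronizes in the second. Without this assumption we prove the three statements about volleys, and hence the failures of synchronization, but not synchronization itself.

The closest arithmetic result on oscillators that we know is due to O'Keeffe \cite{ok}. For identical oscillators with additive pulses and without leakage or delay, he finds that the terminal states correspond to the divisors of $n$. The mechanism here is different. Coverings by congruences were introduced by Erd\H{o}s \cite{erdos}, and our treatment of them builds on \cite{ffkpy,hough,kkl}, as explained in Section \ref{sec3}. The constant $\sqrt2$ is the threshold at which random residue classes cover all integers. The density left uncovered by random residues was studied in \cite{ffkpy}, but we have not found this threshold in the literature. It comes from the same optimization over smooth numbers as in Pomerance's problem on square products of random integers \cite{pom}.

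\section{The ensemble with given pulses}\label{sec2}

Consider $n\ge2$ oscillators which between jumps obey
\begin{equation}\label{ode}
x_i'=S-\gamma x_i,\qquad \gamma>0,\quad \kappa=S/\gamma>1 .
\end{equation}
Fix $0<\epsilon<1$, a delay $\tau>0$ and pulses $w_i\ge\epsilon/2$. We call $t$ a \emph{firing moment} if, once the pulses due at $t$ have been added, $x_j(t)\ge1$ for some $j$. At such a moment
\begin{equation}\label{rule}
\begin{aligned}
&x_i \text{ is reset to } 0 &&\text{if } x_i(t)\ge1-\epsilon,\\
&x_i \text{ will jump by } w_i \text{ at } t+\tau &&\text{if } x_i(t)<1-\epsilon .
\end{aligned}
\end{equation}
This is the model of \cite[Section 3]{akhmet} with $w_i=\epsilon+\epsilon_i$ and with the other perturbations equal to zero. We have made explicit the usual convention that an oscillator carried over the threshold by a pulse fires at once. An initial state is a point of $[0,1]^n$, with no pulse in transit. The ensemble \emph{synchronizes} if all oscillators are reset at one moment. They then coincide for ever.

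Put $a=\kappa-1$, $\beta={\rm e}^{-\gamma\tau}$ and $M=\lfloor2/\epsilon\rfloor$. Throughout the paper we assume condition (4) of \cite{akhmet},
\begin{equation}\label{A}
\frac{a}{a+\epsilon}<\beta .
\end{equation}
It ensures that free motion from below $1-\epsilon$ does not reach $1$ in time $\tau$. So firing moments are at least $\tau$ apart. Free motion is increasing below the threshold, and $(M-1)\epsilon/2>1-\epsilon$. Hence
\begin{equation}\label{reset}
\text{each oscillator is reset at one of any $M$ consecutive firing moments.}
\end{equation}

A \emph{volley} is a maximal sequence of firing moments $t_0,t_0+\tau,t_0+2\tau,\dots$. Its \emph{length} is the number of its terms, and we call $t_0+j\tau$ the \emph{tick} $j$. A common reset sends no pulse, so by (\ref{A}) it ends the volley. Therefore a motion with an endless volley never synchronizes.

Introduce the map
\[
F_w(v)=\begin{cases}\kappa(1-\beta)+\beta v+w,& v<1-\epsilon,\\ \kappa(1-\beta),& v\ge1-\epsilon.\end{cases}
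\]
Let $x_i$ denote the values at tick $0$, before the reset. If the ticks $0,\dots,j-1$ are firing moments, the values at tick $j$ are $F_{w_i}^j(x_i)$. So the length of the volley is the least $j\ge0$ outside all the sets
\[
D_i=\{j\ge0: F^j_{w_i}(x_i)\ge1\}.
\]

After a reset, an oscillator with pulse $w$ takes at the following ticks the increasing values
\begin{equation}\label{v}
v_k(w)=\kappa(1-\beta^k)+wB_k,\qquad B_k=\frac{1-\beta^{k-1}}{1-\beta},\quad k=1,2,\dots,
\end{equation}
until it is reset again. Its \emph{period} $q=q(w)\le M$ is the least $k$ with $v_k(w)\ge1-\epsilon$. We call it a \emph{driver} if $v_q(w)\ge1$. By (\ref{A}), a driver has $q\ge2$.

Write $q_i=q(w_i)$, and let $r_i<M$ be the least $j\ge0$ with $F^j_{w_i}(x_i)\ge1-\epsilon$. Then
\begin{equation}\label{D}
D_i\setminus\{r_i\}=\begin{cases}\{r_i+q_i,\ r_i+2q_i,\dots\}&\text{for a driver},\\ \emptyset&\text{otherwise.}\end{cases}
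\end{equation}

A driver can be given any residue. Put $g(w)=1-\epsilon-v_{q-1}(w)>0$ and
\[
U_0=(1-\epsilon,1),\qquad U_r=\bigl(v_{q-r},\,v_{q-r}+g(w)\bigr),\quad 1\le r<q .
\]
If $x\in U_r$ and $r\ge1$, then $F_w^j(x)=v_{q-r+j}+\beta^j(x-v_{q-r})$ for $j\le r$. This is below $1-\epsilon$ for $j<r$ and above $1$ for $j=r$. Hence, for $r=0$ as well,
\begin{equation}\label{serve}
x\in U_r\quad\Longrightarrow\quad F_w^j(x)\ge1\ \text{ for all } j\ge1 \text{ with } j\equiv r \pmod q .
\end{equation}

A \emph{covering} is a finite family of residue classes whose union is $\mathbb Z$. We say that the drivers \emph{admit a covering} if one can choose one class modulo $q_i$ for each driver $i$ so as to obtain a covering.

\begin{theorem}\label{t1}
Assume (\ref{A}). Some motion has an endless volley if and only if the drivers admit a covering. In that case all states in a nonempty open set have an endless volley, and so never synchronize.
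\end{theorem}

\begin{pf}
In an endless volley the classes $r_i \bmod q_i$ of the drivers contain all $j\ge M$, by (\ref{D}). By periodicity they cover $\mathbb Z$.

Conversely, take a covering. Some driver has residue $0$, and we give it the value $1$. Place each other driver in the interval $U_r$ of its residue, and the remaining oscillators anywhere in $(0,1)$. By (\ref{serve}) the volley is endless. These states form an open subset of a face of the cube. The interior points which reach it by free motion form a nonempty open set. \qed
\end{pf}

When $\kappa$ is close to $1$, the last approach to the threshold is slow, and the other oscillators have time to catch up. This leads to a converse.

\begin{theorem}\label{t2}
Assume (\ref{A}) and
\begin{equation}\label{B}
a<\frac{\epsilon^5\beta^M}{8n},\qquad v_{q_i}(w_i)\notin(1-a/\epsilon,\,1)\quad\text{for all } i .
\end{equation}
Then almost every initial state either synchronizes or has an endless volley. In particular, almost every state synchronizes if and only if the drivers admit no covering.
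\end{theorem}

\begin{pf}
A \emph{pause} lasts from the first tick without a firing, or from an initial state in $[0,1)^n$, until the next firing moment. No pulse is in transit during a pause. So all the numbers $z_i=\kappa-x_i$ are multiplied by the same factor $\rho=a/\min_i z_i<1$. We call the first oscillator attaining this minimum the \emph{leader}. If $\rho\le\epsilon$, then at the end of the pause all $z_i\le\kappa\epsilon\le a+\epsilon$, and all oscillators are reset. Therefore
\begin{equation}\label{pause}
\begin{gathered}
\text{a pause ends in a common reset, unless $\rho>\epsilon$}\\
\text{and the leader begins it in $(1-a/\epsilon,1)$.}
\end{gathered}
\end{equation}

Let $Z$ be the Borel set of states in $[0,1)^n$ which neither synchronize nor have an endless volley. Their motions consist of pause $0$, volley $1$, pause $1$, volley $2$, and so on. The factors $\rho_k$ of the pauses lie in $(\epsilon,1)$.

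For $k\ge1$ the leader $i$ of pause $k$ is not reset in volley $k$. Otherwise it would begin the pause at one of $v_1(w_i),\dots,v_{q_i}(w_i)$, and by (\ref{B}) none of these lies in $(1-a/\epsilon,1)\subset(1-\epsilon,1)$.

Define the $k$-th \emph{record} to consist of the length of volley $k$, the leader of pause $k$, and the number of firing moments since the last reset of this leader. If it has not been reset, we count all firing moments so far. By (\ref{reset}), a record takes at most $nM^2$ values.

Fix the leader of pause $0$ and the initial values of all other oscillators. The remaining coordinate is a smooth function of $\rho_0$. Take two such states in $Z$ whose first $m$ records agree, and put $\Delta_k=|\rho_k-\rho_k'|$.

For $1\le k\le m$, follow the leader of pause $k$ in both motions, starting from its last reset, or from the initial moment if there is none. Its two values $z,z'$ agree at the start, because the leader of pause $0$ is reset at the first firing. Each step from a tick to the next multiplies $z-z'$ by $\beta$. Pause $j$ replaces $z-z'$ by
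\[
\rho_j'(z-z')+(\rho_j-\rho_j')z .
\]
Here $0<z\le\kappa<2$. For $j=k-1$ we also have $z>\epsilon$, since the oscillator is not reset at the end of that pause. At the beginning of pause $k$ its values are $a/\rho_k$ and $a/\rho'_k$. Thus
\begin{equation}\label{exp}
\frac{a}{\epsilon^2}\,\Delta_k\ \ge\ \Bigl|\frac a{\rho_k}-\frac a{\rho_k'}\Bigr|\ \ge\ \beta^M\Bigl(\epsilon\Delta_{k-1}-2\sum_{j<k-1}\Delta_j\Bigr).
\end{equation}

Put $\Gamma=\epsilon^3\beta^M/(2a)$. By (\ref{B}), $\Gamma>4n/\epsilon^2$, so $\Gamma>nM^2$ and $\Gamma>1+4/\epsilon$. Suppose that $\Delta_j\ge\Gamma\Delta_{j-1}$ for $1\le j<k$. Then
\[
2\sum_{j<k-1}\Delta_j\le\frac{2\Delta_{k-1}}{\Gamma-1}\le\frac{\epsilon\Delta_{k-1}}2,
\]
and (\ref{exp}) gives $\Delta_k\ge\Gamma\Delta_{k-1}$. By induction, $\Delta_0\le\Gamma^{-m}$.

So the values of $\rho_0$ which give states in $Z$ have measure at most $(nM^2/\Gamma)^m$ for every $m$, that is, measure zero. By Fubini's theorem $Z$ is a null set. The last assertion follows from Theorem \ref{t1}. \qed
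\end{pf}

If $n,\epsilon,\beta$ and the pulses are fixed, and no $v_k(w_i)$ with $k\le M$ equals $1$ at $\kappa=1$, then (\ref{A}) and (\ref{B}) hold for all $\kappa>1$ close enough to $1$.

\section{Coverings by large moduli}\label{sec3}

For weak coupling all periods are of order $1/\epsilon$. This section prepares the facts on large moduli that we need. Here $Q\to\infty$ and
\[
L=L(Q)=\exp\sqrt{\ln Q\,\ln\ln Q}.
\]
The letter $p$ denotes a prime. We write $\omega(m)$ and $\sigma_0(m)$ for the numbers of prime divisors and of all divisors of $m$. An integer is \emph{$y$-smooth} if it has no prime factor above $y$. The modulus of a class $C$ is $q_C$. The \emph{multiplicity} of a family is the largest number of its classes with one modulus.

Let $\Psi(x,y)$ count the $y$-smooth positive integers up to $x$. By the theorem of Canfield, Erd\H{o}s and Pomerance \cite{cep},
\begin{equation}\label{cep}
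\Psi(x,L^b)=xL^{-1/(2b)+o(1)}\qquad\text{for } x=Q^{1+o(1)},
\end{equation}
uniformly for $b$ in compact subsets of $(0,\infty)$. The first part of the next lemma is Rankin's familiar estimate.

\begin{lemma}\label{smooth}
Fix $b>0$ and $0<\lambda\le1$, and define $\alpha=\alpha(b)$ by $Q^{\alpha}=L^{1/(2b)}$.
\begin{enumerate}
\item[(i)] We have $p^\alpha\le\sqrt{\ln Q}$ for $p\le L^b$, and the sum of $m^{\alpha-1}$ over all $L^b$-smooth $m$ is $L^{o(1)}$.
\item[(ii)] The interval $[Q,(1+\lambda)Q]$ contains at least $QL^{-1/(2b)-o(1)}$ integers which are $L^b$-smooth.
\item[(iii)] Uniformly in $h\ge1$, the integer $h$ has at most $\omega(h)\,QL^{-\sqrt2+o(1)}$ divisors in $(1,Q]$.
\end{enumerate}
\end{lemma}

\begin{pf}
(i) For $y=L^b$ we have $y^\alpha=\sqrt{\ln Q}$, and $\alpha\to0$. Splitting the primes at $\sqrt y$ and using Mertens' estimate, we get
\[
\sum_{p\le y}p^{\alpha-1}=O\bigl((\ln Q)^{1/4}\ln\ln Q+\sqrt{\ln Q}\bigr)=o(\ln L).
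\]
Now use the Euler product.

(ii) Fix $0<\delta<b$. By (\ref{cep}) there are $QL^{-1/(2b)+o(1)}$ smooth integers in $(QL^{-\delta},\lambda Q]$. Each has a multiple in $[Q,(1+\lambda)Q]$. The cofactor is at most $2L^\delta$, so this multiple is smooth and is obtained at most $2L^\delta$ times. Let $\delta\to0$.

(iii) Let $h>1$, and let $y$ be the $\omega(h)$-th prime. Replacing the prime factors of $h$, in order, by the first primes shows that $h$ has at most $\Psi(Q,y)$ divisors up to $Q$. If $y\le L^{1/4}$, then $\Psi(Q,y)\le QL^{-2+o(1)}$. If $y\ge L^2$, then $\omega(h)\ge L^{2-o(1)}$ and the claim is trivial. If $y=L^{t}$ with $1/4\le t\le2$, then $\Psi(Q,y)/\omega(h)=QL^{-t-1/(2t)+o(1)}$, and $t+1/(2t)\ge\sqrt2$. \qed
\end{pf}

Coverings with large moduli and multiplicity $L$ were constructed by Filaseta, Ford, Konyagin, Pomerance and Yu \cite[Theorem 5]{ffkpy}. We need a variant of their result with all moduli in a short interval.

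\begin{lemma}\label{yes}
Fix $c>1$ and $0<\lambda\le1$. For large $Q$ there is a covering with moduli in $[Q,(1+\lambda)Q]$ and multiplicity at most $L^c$.
\end{lemma}

\begin{pf}
As $c>1$ is arbitrary, multiplicity $L^{c+o(1)}$ is enough. Put $u=\lfloor(2/c)\sqrt{\ln Q/\ln\ln Q}\rfloor$ and define $Y$ by $2^uY^{u(u+1)/2}=Q$. Then $Y=(\ln Q)^{c^2/2+o(1)}$, so
\[
Y/\ln L\to\infty,\qquad Y^u=L^{c+o(1)},\qquad 2^u=L^{o(1)}.
\]
Start with the single class $\mathbb Z$. At step $j=1,\dots,u-1$, share the classes of each modulus $d$ as evenly as possible among the primes $p\in(Y^j,2Y^j]$, and split a class given to $p$ into $p$ classes modulo $dp$. The new modulus determines $p$, its largest prime factor, and hence $d$. By the prime number theorem the multiplicities satisfy $s_j\le O(s_{j-1}\ln L)+2Y^j$. By induction $s_j\le3Y^j$.

Every modulus $d$ now satisfies $2Y^u\le Q/d\le2^uY^u$. Make one more step, using for $d$ the primes in $[Q/d,(1+\lambda)Q/d]$. The multiplicity becomes $O(s_{u-1}\ln L+2^uY^u)\le L^{c+o(1)}$. \qed
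\end{pf}

In the other direction, Klein, Koukoulopoulos and Lemieux \cite[Theorem 3]{kkl} exclude multiplicity $L^c$ for a sufficiently small $c>0$. We need every $c<1$, so we give a proof. It uses Hough's combination of moment bounds with the local lemma \cite{hough}. The heavy classes below play the role of the large conditional expectations in the method of Kim and Vu \cite{kv}.

We use the Lov\'asz local lemma in the following form \cite{hss}. Let finitely many events $E_i$ be determined by independent variables, and write $E\sim E'$ if two events involve a common variable. Suppose that $\mathbf P(E_i)\le\chi_i\prod_{j\ne i,\,E_j\sim E_i}(1-\chi_j)$ with $0<\chi_i<1$. Then with positive probability no $E_i$ occurs. Conditioning on this multiplies the probability of any event $E$ by at most $\prod_{E_j\sim E}(1-\chi_j)^{-1}$.

Let $N$ be the least common multiple of the integers up to $Q^2$, and consider classes whose moduli divide $N$. Call a family \emph{$A$-avoidable} if some probability measure on $\mathbb Z/N\mathbb Z$ vanishes on its members and gives every class $H$ mass at most $A\,2^{\omega(q_H)}/q_H$.

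Let a family $\mathcal F$ and numbers $\theta>0$, $y\ge1$ be given. A class $H$ with $y$-smooth modulus is \emph{$p$-heavy}, for a prime $p>y$, if
\begin{equation}\label{heavy}
\sum_{C\in\mathcal F,\ C\subset H,\ p\mid q_C}\frac{q_H}{q_C}\ \ge\ \theta .
\end{equation}
Let $\mathcal F^{(y)}$ consist of all heavy classes and of the members of $\mathcal F$ with $y$-smooth moduli. Its moduli are $y$-smooth divisors of moduli of $\mathcal F$.

\begin{lemma}\label{elim}
Let $\sigma_0(q_C)\le R$ for all $C\in\mathcal F$, and $\sum_{C\in\mathcal F}1/q_C\le W$. Suppose that $\mathcal F^{(y)}$ is $A$-avoidable and that $4^kR^{(k+1)^2}AW\theta^{k-1}\le1/2$ for some integer $k\ge1$. Then $\mathcal F$ is $2A$-avoidable.
\end{lemma}

\begin{pf}
Write $N=N_1N_2$ and $q_C=d_Cm_C$, where $N_1$ and $d_C$ are the $y$-smooth parts. Let $\bar C\supset C$ be the class modulo $d_C$. Draw $\xi \bmod N_1$ from the measure which avoids $\mathcal F^{(y)}$. It remains to avoid the family $\mathcal G$ of those $C\in\mathcal F$ which have $m_C>1$ and lie in no heavy class. For $p>y$ put
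\[
X_p(\xi)=\sum_{C\in\mathcal G,\ p\mid q_C,\ \xi\in\bar C}\frac1{m_C}.
\]

Consider tuples $C_1,\dots,C_j\in\mathcal G$ with moduli divisible by $p$, for which $\bar C_1\cap\dots\cap\bar C_j$ is not empty. This intersection is a class whose modulus $\ell_j$ has at most $R^j$ divisors. Let $\Sigma_j$ be the sum of $(\ell_jm_{C_1}\cdots m_{C_j})^{-1}$ over these tuples. Then $\mathbf EX_p^k\le AR^k\Sigma_k$.

Appending $C$ to a tuple multiplies its term by $f/q_C$, where $f=\gcd(\ell_j,d_C)$. For a given $f$, all the possible $C$ lie in one class modulo $f$. If there are any, that class is not heavy, so their factors sum to less than $\theta$. Hence $\Sigma_{j+1}\le R^k\theta\,\Sigma_j$ for $j<k$. Also $\Sigma_1\le\sum_{p\mid q_C}1/q_C$, and a modulus has at most $R$ prime factors. Thus
\[
\sum_{p>y}\mathbf EX_p^k\le AR^{k^2+1}W\theta^{k-1}.
\]
By Markov's inequality, with probability at least $1/2$ we have $X_p(\xi)\le1/(4R)$ for all $p>y$. Condition $\xi$ on this event.

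Given $\xi$, take a uniform residue modulo $N_2$. Its components modulo the maximal prime powers in $N_2$ are independent. For $C\in\mathcal G$ with $\xi\in\bar C$, the event that the resulting point lies in $C$ has probability $1/m_C$. Put $\chi_C=2/m_C$. The sum of the $\chi_C$ over the events involving one prime is at most $1/(2R)$. So the product of the $1-\chi_C$ over the events involving a given set of at most $R$ primes is at least $1/2$, and the local lemma applies.

Condition on none of these events occurring. Then a class modulo $m\mid N_2$ has probability at most $2^{\omega(m)}/m$. The joint law of the two residues shows that $\mathcal F$ is $2A$-avoidable. \qed
\end{pf}

\begin{lemma}\label{no}
Fix $0<c<1$. For large $Q$ there is no covering with moduli in $[Q,Q^2]$ and multiplicity at most $L^c$.
\end{lemma}

\begin{pf}
Choose $b_0\in(c,1)$, then a large integer $I$, and then a small $\nu\in(0,b_0-c)$, so that with $h=b_0/I$
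\[
t:=1-b_0^2(1+1/I)(1+2\nu/h)>0 .
\]
Fix an integer $k$ with $(k-1)\nu\ge4$. Put $\theta=L^{-\nu}$, $R=L^{1/(k+1)^2}$ and
\[
b_j=b_0-jh,\qquad Q_0=Q,\qquad Q_{j+1}=Q_j\,Q^{-2b_j(h+2\nu)} .
\]
Then $b_I=0$ and $Q_I=Q^t>1$. For $j<I$ write $\alpha_j=\alpha(b_j)$. These numbers increase with $j$, and $(Q_{j+1}/Q_j)^{\alpha_j}=L^{-h-2\nu}$.

Take a family with the stated moduli and multiplicity, and let $\mathcal F$ consist of its members with $\sigma_0(q_C)\le R$. Define
\[
\mathcal F_0=\mathcal F^{(L^{b_0})},\qquad \mathcal F_{j+1}=\mathcal F_j^{(L^{b_{j+1}})}.
\]
We claim that all moduli of $\mathcal F_j$ are at least $Q_j$, and that for $j<I$ a modulus $d$ occurs in $\mathcal F_j$ at most $L^{b_j}(d/Q_j)^{\alpha_j}$ times.

For $\mathcal F$ and $p>L^{b_0}$, the sum in (\ref{heavy}) is at most $L^{c-b_0}(1+2\ln Q)<\theta$. So $\mathcal F_0\subset\mathcal F$, and the claim holds for $j=0$.

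Assume it for some $j<I$. Let $L^{b_{j+1}}<p\le L^{b_j}$, and sum (\ref{heavy}) over all classes modulo $d$. By Lemma \ref{smooth}(i), with $m$ running over the $L^{b_j}$-smooth integers, the number of $p$-heavy classes modulo $d$ is at most
\[
\frac1\theta\sum_m\frac{L^{b_j}}{pm}\Bigl(\frac{pdm}{Q_j}\Bigr)^{\alpha_j}
\le\frac{L^{b_{j+1}-\nu+o(1)}}{p}\Bigl(\frac d{Q_{j+1}}\Bigr)^{\alpha_j}.
\]
This is less than $1$ if $d<Q_{j+1}$. For $d\ge Q_{j+1}$, sum over $p$, using $\sum_{p\le L}1/p=L^{o(1)}$. Then add the classes inherited from $\mathcal F_j$, of which there are at most $L^{b_{j+1}-2\nu}(d/Q_{j+1})^{\alpha_j}$. The total is at most $L^{b_{j+1}}(d/Q_{j+1})^{\alpha_j}$, which proves the claim.

The moduli of $\mathcal F_I$ are $1$-smooth and exceed $1$. So $\mathcal F_I$ is empty, and hence $1$-avoidable. By the claim and Lemma \ref{smooth}(i), each $\mathcal F_j$ has $\sum1/q_C\le L^2$, and clearly so does $\mathcal F$. Applying Lemma \ref{elim} $I+1$ times with $W=L^2$, we find that $\mathcal F$ is $2^{I+1}$-avoidable.

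Put $l=2(k+1)^2$, so that $R^l=L^2$. Under the measure which avoids $\mathcal F$, the discarded classes have total mass at most
\[
2^{I+1}L^cR^{-l}\sum_{q\le Q^2}\frac{\sigma_0(q)^{l+1}}q\le L^{-1}(\ln Q)^{O(1)}<1 .
\]
So the family does not cover $\mathbb Z$. \qed
\end{pf}

\section{Non-identical oscillators: the critical size}\label{sec4}

Fix $0<\eta\le1/2$ and $K>0$, and let $\epsilon\to0$. The numbers $n,S,\gamma,\tau$ may depend on $\epsilon$, subject to (\ref{A}) and
\begin{equation}\label{C}
0<S\tau\le K\epsilon .
\end{equation}
If $\kappa$ is fixed, (\ref{A}) already implies (\ref{C}) with $K=\kappa/(\kappa-1)$.

Let the pulses $w_i$ be independent and uniform on $[(1-\eta)\epsilon,(1+\eta)\epsilon]$. As in the theorems of \cite{akhmet}, we prescribe values at a firing moment. The \emph{random start} is the state with $x_1=1$ and with $x_2,\dots,x_n$ uniform on $[0,1]$, independent of each other and of the pulses.

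From now on $L=L(1/\epsilon)$. Changing the argument by a bounded factor replaces $L$ by $L^{1+o(1)}$. The positive constants $c_j,K_j,\lambda$ depend only on $\eta$ and $K$.

\begin{lemma}\label{prob}
For small $\epsilon$ all periods lie in $[c_1/\epsilon,M]$. For all $q$ and $r$,
\[
\mathbf P(q_i=q)\le K_2\epsilon,\qquad \mathbf P(q_i=q,\ r_i\equiv r \bmod q)\le K_2\epsilon^2 ,
\]
where the second bound refers to the random start and $i\ge2$. Moreover, there is an integer $Q$ of order $1/\epsilon$ such that, for each integer $q\in[Q,(1+\lambda)Q]$, with probability at least $c_2\epsilon$ an oscillator is a driver of period $q$ with $g(w)\ge\eta\epsilon/4$.
\end{lemma}

\begin{pf}
Put $K_1=K+2$. By (\ref{C}), $\beta^M\ge{\rm e}^{-2K}$. Also $v_1$, the increments $v_{k+1}-v_k$, and $F_w(v)-v$ for $0\le v<1-\epsilon$ are all at most $K_1\epsilon$. So $q(w)\ge(1-\epsilon)/(K_1\epsilon)$. For $q$ between this bound and $M$, the number $B_q$ is of order $1/\epsilon$.

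If $q(w)=q$, then $v_q(w)$ lies in $[1-\epsilon,1-\epsilon+K_1\epsilon]$. This confines $w$ to an interval of length $O(\epsilon^2)$. Given $w_i$, the equality $r_i=j$ confines an affine function of $x_i$ with slope $\beta^j$ to the same window, so it has probability $O(\epsilon)$. A class modulo $q$ contains $O(1)$ values $0\le j<M$. This gives both upper bounds.

Put $w^-=(1+\eta/2)\epsilon$ and $w^+=(1+3\eta/4)\epsilon$. Let $Q$ be the least $k$ with $v_k(w^+)\ge1$. The increments exceed $\epsilon$ while $v_k(w^+)<1$, so $1/(K_1\epsilon)\le Q\le2+1/\epsilon$. Next,
\[
v_Q(w^-)\le1+K_1\epsilon-B_Q\,\eta\epsilon/4,
\]
which is below $1$ by a positive constant. Hence, if $\lambda$ is small, every $q\in[Q,(1+\lambda)Q]$ satisfies $v_q(w^-)\le1\le v_q(w^+)$. So $v_q(w^*)=1$ for some $w^*\in[w^-,w^+]$.

Let $w^*\le w\le w^*+\eta\epsilon/(4q)$, an event of probability $1/(8q)$. Since $B_q\le q$, we have $1\le v_q(w)\le1+\eta\epsilon/4$. From $\beta(\kappa-v_{q-1})=\kappa-v_q+w>0$ we get
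\[
v_{q-1}(w)\le v_q(w)-w\le1-\epsilon-\eta\epsilon/4 .
\]
So $w$ gives a driver of the required kind. \qed
\end{pf}

We can now answer the question of the Introduction.

\begin{theorem}\label{main}
Assume (\ref{A}) and (\ref{C}), let the pulses be random as above, and fix $0<\delta<1$. Let $J$ be the length of the first volley from the random start. Each of the following holds with probability tending to $1$ as $\epsilon\to0$.
\begin{enumerate}
\item[(a)] If $n\le\epsilon^{-1}L^{1-\delta}$, no initial state has an endless volley.
\item[(b)] If $n\ge\epsilon^{-1}L^{1+\delta}$, all states in some nonempty open set have an endless volley and never synchronize.
\item[(c)] If $n\le\epsilon^{-1}L^{\sqrt2-\delta}$, then $J<\infty$. If also $n\ge\epsilon^{-1}\ln(1/\epsilon)$, then
\[
c_0\,n\epsilon\le\ln J\le K_0\,n\epsilon .
\]
\item[(d)] If $n\ge\epsilon^{-1}L^{\sqrt2+\delta}$, then $J=\infty$, and the random start never synchronizes.
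\end{enumerate}
Suppose in addition that $\kappa-1\le\epsilon^7$. Then, again with probability tending to $1$, in case (a) almost every initial state synchronizes, and in case (c) the random start synchronizes at the first firing moment after its first volley.
\end{theorem}

\begin{pf}
(a) The number of oscillators with a given period is binomial, with mean at most $K_2L^{1-\delta}$. By Chernoff's bound it exceeds $s=L^{1-\delta/2}$ with probability at most $2^{-s}$, and $M2^{-s}\to0$. Apply Lemma \ref{no}, with $c_1/\epsilon$ in place of $Q$, and then Theorem \ref{t1}.

(b) For each $q\in[Q,(1+\lambda)Q]$ the number of drivers of period $q$ is binomial, with mean at least $c_2L^{1+\delta}$. By Chernoff's bound, with probability tending to $1$ all these numbers exceed $L^{1+\delta/2}$. Apply Lemma \ref{yes} and Theorem \ref{t1}.

(d) Say that an oscillator \emph{serves} the class $r \bmod q$ if it is a driver of period $q$ and starts in $U_r$. By Lemma \ref{prob}, an oscillator $i\ge2$ serves any given class with modulus in $[Q,(1+\lambda)Q]$ with probability at least $c_3\epsilon^2$. These events are disjoint for different moduli.

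Put $y=L(Q)^{1/\sqrt2}$. Let $\mathcal M$ be the set of $y$-smooth integers in $[Q,(1+\lambda)Q]$, and let $N_0$ be their least common multiple. Lemma \ref{smooth}(ii) and the bound $N_0\le M^{y}$ give
\[
|\mathcal M|\ge\epsilon^{-1}L^{-1/\sqrt2-o(1)},\qquad \ln N_0\le L^{1/\sqrt2+o(1)} .
\]
The probability that some residue modulo $N_0$ lies in no served class with modulus in $\mathcal M$ is at most
\[
N_0\exp\bigl(-c_3(n-1)\epsilon^2|\mathcal M|\bigr)\le\exp\bigl(L^{1/\sqrt2+o(1)}-L^{1/\sqrt2+\delta-o(1)}\bigr)\to0 .
\]
Outside this event $J=\infty$, by (\ref{serve}).

(c) Let $C_i$ be the class $r_i \bmod q_i$. By (\ref{D}), $D_i\subset C_i$. We show that some positive integer up to
\[
X=\lceil\epsilon^{-1}{\rm e}^{4K_2n\epsilon}\rceil
\]
lies in no $C_i$. Condition on $w_1$. Since $r_1=0$ and $q_1\ge2$, the set $\mathcal J=\{1,\dots,X\}\setminus C_1$ has at least $X/2$ elements.

Put $u_j=\mathbf P(j\in C_2)$ and $u_{jl}=\mathbf P(j,l\in C_2)$. Lemma \ref{prob} gives $u_j\le2K_2\epsilon$. For $j\ne l$ only the periods dividing $j-l$ contribute to $u_{jl}$. So Lemma \ref{smooth}(iii), with $M$ in place of $Q$, gives
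\[
u_{jl}\le\omega(|j-l|)\,\epsilon L^{-\sqrt2+o(1)} .
\]
Let $V_j$ be the indicator of $j\notin C_2\cup\dots\cup C_n$, divided by $(1-u_j)^{n-1}$. Then $\mathbf EV_j=1$ and $\mathbf EV_j^2\le{\rm e}^{4K_2n\epsilon}\le\epsilon X$. With $\vartheta=L^{-\delta/2}$, we have for $j\ne l$
\[
\mathbf EV_jV_l=\Bigl(1+\frac{u_{jl}-u_ju_l}{(1-u_j)(1-u_l)}\Bigr)^{n-1}\le{\rm e}^{2nu_{jl}}\le(1+\vartheta)^{\omega(|j-l|)} .
\]
Expand $(1+\vartheta)^{\omega(h)}$ as the sum of $\vartheta^{\omega(d)}$ over the squarefree divisors $d$ of $h$. Since $\ln\ln X=O(\ln L)$,
\[
\sum_{h\le X}(1+\vartheta)^{\omega(h)}\le X\prod_{p\le X}\Bigl(1+\frac\vartheta p\Bigr)=(1+o(1))X .
\]
Therefore
\[
\operatorname{Var}\sum_{j\in\mathcal J}V_j\le\epsilon X^2+2X\sum_{h\le X}\bigl((1+\vartheta)^{\omega(h)}-1\bigr)=o(X^2).
\]
The mean of this sum is at least $X/2$. By Chebyshev's inequality, $J\le X$ with probability tending to $1$. This proves finiteness and the upper bound for $\ln J$.

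For the lower bound, a given oscillator $i\ge2$ serves a class containing a given $j\ge1$ with probability at least $c_3\epsilon^2\lambda Q\ge c_4\epsilon$. By (\ref{serve}), when $n\epsilon\to\infty$,
\[
\mathbf P\bigl(J\le{\rm e}^{c_4n\epsilon/2}\bigr)\le{\rm e}^{c_4n\epsilon/2-c_4(n-1)\epsilon}\to0 .
\]

Finally, let $a\le\epsilon^7$. In cases (a) and (c) we have $n\le\epsilon^{-1-o(1)}$, so the first condition in (\ref{B}) holds for small $\epsilon$. Since $B_k\ge1$ for $k\ge2$, the second fails with probability $O(nMa/\epsilon^2)\to0$. Theorem \ref{t2} now gives the assertion in case (a).

In case (c), consider the values at tick $J$, where a pause begins. Under (\ref{B}), an oscillator which has been reset is not in $(1-a/\epsilon,1)$. If oscillator $i$ has not been reset, then $i\ge2$ and $J<M$, and its value is the $J$-th iterate of the first branch of $F_{w_i}$ at $x_i$. The probability that any of the first $M$ such iterates, for any $i\ge2$, lies in $(1-a/\epsilon,1)$ is $O(nMa/\epsilon)\to0$. By (\ref{pause}), the pause ends in a common reset. \qed
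\end{pf}

\begin{remark}
In the last assertion of the theorem, the moment of synchronization lies in $[J\tau,J\tau+T]$, where $T=\gamma^{-1}\ln(\kappa/(\kappa-1))$ is the natural period. The assumption $\kappa-1\le\epsilon^7$ says that $T$ is at least about $7\ln(1/\epsilon)$ relaxation times. Under it, the choice of a firing moment for the random start is essential. By (\ref{pause}), a uniform point of the open cube with $n\le\epsilon^{-2}$ synchronizes at its first firing, with probability tending to $1$.
\end{remark}

\begin{remark}
A covering needs $\sum1/q_i\ge1$, and hence $n\ge c_1/\epsilon$. A covering by a single period would need $n$ of order at least $\epsilon^{-2}$, since each period has probability $O(\epsilon)$. Both thresholds lie strictly between these two orders. So near the thresholds an endless volley requires oscillators of many different periods to cooperate.
\end{remark}

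\section{A numerical example}

Take the central values of the simulation in \cite{akhmet}, namely $S=4.1$, $\gamma=3.2$, $\epsilon=0.06$ and $\tau=0.002$. Condition (\ref{A}) holds, since $a/(a+\epsilon)<0.83$ and $\beta>0.99$. Formula (\ref{v}) gives, to four decimals,
\begin{align*}
v_{15}(0.0611)&=0.9381,& v_{16}(0.0611)&=1.0014,\\
v_{13}(0.0715)&=0.9308,& v_{14}(0.0715)&=1.0045 .
\end{align*}
So the pulses $0.0611$ and $0.0715$ give drivers of periods $16$ and $14$. Eight drivers of the first kind cover the even ticks, and seven of the second kind cover the odd ticks. Neither group admits a covering alone. By Theorem \ref{t1}, every ensemble containing these fifteen oscillators has an open set of states from which it fires every $0.002$ units of time and never synchronizes.

\section{Conclusion}

In the delayed pacemaker model with unequal pulses, firing that is sustained by the pulses alone is governed by coverings of the integers. Under (\ref{A}) and (\ref{C}), any fixed relative spread of uniformly distributed pulses makes it possible at $\epsilon^{-1}L^{1+o(1)}$ oscillators, and typical for the random start at $\epsilon^{-1}L^{\sqrt2+o(1)}$ oscillators. This holds however short the positive delay is. When $\kappa-1\le\epsilon^7$, these are the critical sizes for synchronization itself. The results do not conflict with the theorem of \cite{akhmet}, where the parameters are chosen after the ensemble and its initial state.

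Two questions are left open. For fixed $\kappa$, the pause after a volley may be too short to synchronize the ensemble, and we do not know what happens over many volleys. We have also kept the currents, leakages and thresholds identical. Their variation would change the distribution of the periods, and its effect on the two constants $1$ and $\sqrt2$ remains to be studied.

\end{document}
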